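# A Dichotomy for the Complexity of Training Probabilistic Automata and Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe and Warmuth (1992) asked which classes of probabilistic automata (PAs) and hidden Markov models (HMMs) can be trained efficiently on an arbitrary source, and how many examples training needs. We prove a dichotomy for variable alphabets. For every PA or HMM structure and every fixed string length, either one linear programming relaxation is exact and gives a polynomial time training algorithm, or training is NP-hard. For PAs with one initial state, and for HMMs with unrestricted emissions, we find the boundary explicitly, with no bound on the length or the number of states. Such a class is polynomially trainable if it avoids a small configuration that we call a fork, and otherwise it is not, unless RP = NP. In particular, the left-to-right HMMs of speech recognition are hard to train, even with two states. The same boundary separates sample complexity proportional to $1/\epsilon$ from sample complexity proportional to $1/\epsilon^2$. For left-to-right and fully connected models with a fixed number of states, the sample bound of Abe and Warmuth is optimal up to logarithmic factors.

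**Keywords.** Hidden Markov models, probabilistic automata, maximum likelihood, dichotomy theorem, sample complexity

## 1. Introduction

In the training problem of Abe and Warmuth (1992), an algorithm receives a *constraint* $C$, which says which parameters of a PA or HMM may be nonzero. It also receives strings of length $n$ from an arbitrary source. It must set the $|C|$ parameters so that the Kullback-Leibler divergence from the source is within $\epsilon$ of the least possible.

Abe and Warmuth proved that $n^2|C|/\epsilon^2$ examples suffice, up to logarithmic factors. They observed that deterministic constraints can be trained by counting, and they proved that the fully connected two-state PA over a variable alphabet is NP-hard to train. The main problem they left open was to find out which other classes are polynomially trainable, especially the left-to-right HMMs used for speech. They also asked for lower bounds on the sample complexity, and whether the factor $1/\epsilon^2$ is needed.

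We classify all constraints in the setting of their hardness theorem, where the transition structure is fixed and the alphabet grows. Suppose that we replace each letter of a source by several equally frequent copies, and correlate the choice of copies within a string. A model can ignore the correlation by treating all copies alike. We call a constraint *rigid* if doing so is always optimal. Our main theorem says that, at each fixed length, rigid constraints are polynomially trainable and all others are NP-hard to train.

For the two most natural families we determine what rigidity means. A PA with one initial state is trainable precisely when each new state is determined by the previous state, the letter just emitted and the next letter. An HMM with unrestricted emissions is trainable precisely when its state is never uncertain at two consecutive times. These statements hold for unbounded length and any number of states. They imply that left-to-right and fully connected HMMs are hard for every number of states from two on.

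The failure of rigidity also costs examples. Every non-rigid constraint needs $\Omega(|C|/\epsilon^2)$ of them, whereas the trainable members of the two families need only $O((n|C|/\epsilon)\log(|C|/\delta))$. For left-to-right and fully connected models we prove the lower bound $\Omega(n^2|C|/\epsilon^2)$. This matches the upper bound of Abe and Warmuth in the length, the alphabet size and the accuracy at once.

Later hardness results for PAs and HMMs rest on cryptographic or average-case assumptions and use specially built automata (Kearns et al., 1994; Terwijn, 2002; Mossel & Roch, 2005; Sharan et al., 2018). The spectral algorithms of Mossel and Roch (2005) and Hsu, Kakade and Zhang (2012) assume a well-conditioned HMM as the source. Vandaele (2026) recently proved hardness for one related problem, rank-two nonnegative factorization in the Frobenius norm. We know of no earlier classification of training problems.

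The closest result in form is the dichotomy of Thapper and Živný (2016) for finite-valued constraint satisfaction. Our relaxation is the basic linear program that they study, with normalization conditions added. The connection between such programs and covers of an instance is also known (see Vontobel, 2013). Their theorem does not apply here, since the domain is continuous, the costs are unbounded, and normalization couples all the variables.

The main difficulty is to prove hardness without knowing what the optimal models look like. We measure how strongly a model couples two copies of a letter by the trace norm of a matrix of log-likelihoods. We then show that attaining this norm solves an NP-hard problem about subspaces. That problem and its analysis come from Guruswami et al. (2016) and Briët, Regev and Saket (2017). On the statistical side, the principle that competing optima force a $1/\epsilon^2$ rate goes back to Lee, Bartlett and Williamson (1998), who treated squared loss.

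All our lower bounds concern algorithms whose output satisfies the given constraint, as in the original definition. The hardness results use inverse polynomial $\epsilon$.

Section 2 gives the definitions. Section 3 presents the algorithm and Section 4 the hardness theorem, with two technical proofs deferred to Appendix A. Section 5 proves the sample lower bounds, and Section 6 gives the explicit classification. Section 7 lists open problems.

## 2. Preliminaries

Logarithms are natural and $[N]=\{1,\dots,N\}$. A PA with state set $S$ and alphabet $\Sigma$ has an initial distribution $\pi$ and, for each state $i$, a distribution $M(i,\cdot,\cdot)$ on $S\times\Sigma$. An HMM has $\pi$ and, for each $i$, distributions $M(i,\cdot)$ on $S$ and $L(i,\cdot)$ on $\Sigma$. They give a string $w\in\Sigma^n$ the respective probabilities

$$\sum_{i_0,\dots,i_n}\pi(i_0)\prod_{t=1}^nM(i_{t-1},i_t,w_t),\qquad \sum_{i_1,\dots,i_n}\pi(i_1)\prod_{t=1}^{n-1}M(i_t,i_{t+1})\prod_{t=1}^nL(i_t,w_t).$$

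A *constraint* $C$ fixes $S$, $\Sigma$ and a set of $|C|$ *legal* parameters. We write $s=|S|$. A *model* of $C$ is a PA or HMM whose other parameters are zero, and we assume that a model exists. A string is legal if some model gives it positive probability. For nonnegative weights $D$ on the legal strings of length $n$, put

$$\ell_D(P)=\sum_wD(w)\ln P(w),\qquad \mathrm{opt}(D)=\max_P\ell_D(P).$$

A model attaining the maximum is a *maximizer* for $D$. When $D$ is a distribution, $\mathrm{opt}(D)-\ell_D(Q)$ is the excess Kullback-Leibler divergence of $Q$.

**Definition 2.1 (Training).** *An algorithm trains $C$ if, given independent examples from any distribution $D$ on legal strings of length $n$, it outputs a model $Q$ of $C$ that satisfies $\ell_D(Q)\ge\mathrm{opt}(D)-\epsilon$ with probability at least $1-\delta$. A class is polynomially trainable if its members can be trained with time and sample size polynomial in $1/\epsilon$, $1/\delta$, $n$ and $|C|$. It is polynomially trainable at length $n$ if this holds for that one value of $n$.*

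**Definition 2.2 (Copies).** *The constraint $C^N$ has the states of $C$ and the alphabet $\Sigma\times[N]$. The letter $(z,u)$, called the copy of $z$ with index $u$, is legal wherever $z$ is. A class is closed under copying if it contains every $C^N$ whenever it contains $C$.*

We use two properties of models repeatedly. First, let the *vector* $f(z)$ of a letter be $M(\cdot,\cdot,z)$ for a PA and $L(\cdot,z)$ for an HMM. It has $r\le s^2$ entries. Call the remaining parameters *global*. Then

$$P(w)=\Lambda(f(w_1),\dots,f(w_n)),\tag{2.1}$$

where $\Lambda$ is a multilinear form whose coefficients lie in $[0,1]$ and depend only on the global parameters. The normalization conditions on the vectors involve only their sum, whose entries total $s$.

Second, we use the shifting device of Abe and Warmuth. Let $P^\circ$ be the model in which each distribution is uniform on its legal entries. Let $P^\xi$ have parameters $(1-\xi)P+\xi P^\circ$. There is $\kappa=\kappa(C)>0$ such that every legal string $w$ of $C^N$ satisfies

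$$P^\xi(w)\ge(1-\xi)^{2n}P(w)+\xi^{2n}P^\circ(w),\qquad P^\circ(w)\ge\kappa^{2n}N^{-n}.\tag{2.2}$$

**Definition 2.3 (Lifts and rigidity).** *Let $D$ be a distribution on legal strings of $C^a$ of length $n$. A $k$-lift $D'$ of $D$ draws $x$ from $D$ and attaches an index in $[k]$ to each of its letters. Given $x$, each index is uniform, but the indices may be dependent. All probabilities are rational. The constraint $C$ is rigid at length $n$ if, for all $a$, $k$, $D$ and $D'$,*

$$\mathrm{opt}(D')+n\ln k=\mathrm{opt}(D).$$

*Here the optima are taken over models of $C^{ak}$ and $C^a$ respectively.*

The left side is never smaller than the right, since a model can divide each vector evenly among its copies.

Finally we fix notation for matrices. A *kernel* is a real function $F$ on $[N]^2$. All norms and inner products use the uniform probability measure. Thus $F$ acts by $(F\psi)(u)=E_vF(u,v)\psi(v)$, and $\langle W,F\rangle=E_{u,v}W(u,v)F(u,v)$. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and the trace norm is $\|F\|_*=\sum_i\sigma_i$.

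A kernel is *centered* if all its rows and columns have mean zero. We write $\bar F$ for the orthogonal projection of $F$ onto the centered kernels. A *test* is a centered kernel of operator norm at most one, so its entries have absolute value at most $N$. A map $\chi:[N]\to[q]$ is *balanced* if its fibers have equal size. For a kernel $A$ on $[q]$, we write $A\circ\chi$ for the kernel $A(\chi(u),\chi(v))$.

## 3. A training algorithm for rigid constraints

In this section and the next, constants may depend on $C$ and $n$, but not on $N$.

**Theorem 3.1.** *If $C$ is rigid at length $n$, then $\{C^N:N\ge1\}$ is polynomially trainable at length $n$.*

**Outline of the proof of Theorem 3.1.** Rigidity lets a linear program compute the optimal value, but the program does not return a model. We recover the string probabilities of a maximizer by differentiating that value at a randomly perturbed source. We then fit a model to these probabilities.

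**Lemma 3.1.** *If $C$ is rigid at length $n$, then for a given rational distribution $D$ on legal strings of $C^N$, the value $\mathrm{opt}(D)$ can be computed within $\alpha$ in time polynomial in the input size, $N$ and $1/\alpha$.*

**Proof of Lemma 3.1.** Shift a maximizer by $\xi$, a small multiple of $\alpha$. Every legal parameter is now $\Omega(\xi/N)$. Round the parameters down to a grid whose spacing is a small multiple of $\xi^2/N$. The log-likelihood drops by $O(\xi)$ in all, and the normalization conditions become inequalities.

For each grid choice of positive legal global parameters obeying these inequalities, consider the following linear program. Each letter $z$ has a distribution $\mu_z$ on the grid vectors that are positive exactly at its legal entries. Each legal string $w$ has a distribution $\mu_w$ on $n$-tuples of vectors, with $t$-th marginal $\mu_{w_t}$. The means of the $\mu_z$ obey the normalization inequalities. The objective is

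$$\sum_wD(w)\,E_{(f_1,\dots,f_n)\sim\mu_w}\ln\Lambda(f_1,\dots,f_n).$$

There are polynomially many programs, each of polynomial size. The rounded maximizer shows that the best value is at least $\mathrm{opt}(D)-O(\xi)$.

Conversely, take a rational solution with common denominator $k$. Give the vector $f/k$ to $k\mu_z(f)$ of the $k$ copies of $z$. Draw $w$ from $D$ and a tuple from $\mu_w$, and for each $t$ choose uniformly among the copies of $w_t$ that carry $f_t/k$. This defines a $k$-lift $D'$. Raising parameters to restore normalization can only increase probabilities. So the objective is at most $\mathrm{opt}(D')+n\ln k=\mathrm{opt}(D)$. □

**Lemma 3.2.** *Suppose that we are given numbers $p(w)$ within $\alpha$ of $P(w)$, for all strings $w$ of length $n$ and an unknown model $P$ of $C^N$. In time polynomial in $N$ and $1/\alpha$ we can find a model $Q$ with $|Q(w)-P(w)|=O(\alpha)$ for all $w$.*

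**Proof of Lemma 3.2.** From the vectors of $P$, choose a basis of their span with maximum volume, as in Awerbuch and Kleinberg (2008). Call the corresponding letters *anchors*; there are at most $r$. By Cramer's rule, every $f(z)$ is a combination of the anchor vectors with coefficients in $[-1,1]$.

Enumerate all choices of anchors, together with approximations within $\alpha$ of their vectors and of the global parameters. Keep the global parameters legal and normalized. For each choice, solve a linear program for legal, normalized vectors $f'(z)$ with two properties:

1. Each $f'(z)$ is within $O(\alpha)$ of a combination of the guessed anchor vectors with coefficients in $[-1,1]$.
2. For every string $w$ with $z$ in one position and anchors elsewhere, (2.1) is within $O(\alpha)$ of $p(w)$. Here we use $f'(z)$ in that position and the guessed values everywhere else.

For the correct guess the true vectors are feasible. For any solution, $\Lambda(\dots,f'(z)-f(z),\dots)$ is then $O(\alpha)$ when the other arguments are anchor vectors. By multilinearity it remains $O(\alpha)$ when each other argument is any $f(z')$ or $f'(z')$. Replacing $f$ by $f'$ one position at a time gives $|Q(w)-P(w)|=O(\alpha)$. Output the candidate that minimizes $\max_w|Q(w)-p(w)|$. □

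**Proof of Theorem 3.1.** Let $\xi$ be a small multiple of $\epsilon$. By (2.2), every shifted model satisfies $-\ln P^\xi(w)\le A$ on legal strings, where $A=O(\ln(N/\xi))$.

There are only polynomially many legal strings. Start from their empirical frequencies, and add to each an independent uniform element of $\{\theta,\theta+h,\dots,2\theta-h\}$, where $h=\theta/R$ and $R\ge2$. Call the resulting weights $d$. With polynomial sample size and inverse polynomial $\theta$, we have $\sum_w|d(w)-D(w)|\le\xi/A$ with probability $1-\delta/2$. Then $\ell_d$ and $\ell_D$ differ by at most $\xi$ on shifted models.

The function $\mathrm{opt}$ is convex and homogeneous in the weights. Let $e_w$ be the unit weight on $w$. Every maximizer $P^*$ for $d$ satisfies

$$\frac{\mathrm{opt}(d)-\mathrm{opt}(d-he_w)}h\le\ln P^*(w)\le\frac{\mathrm{opt}(d+he_w)-\mathrm{opt}(d)}h.$$

All the weights here are at least $\theta/2$, so comparison with $P^\circ$ shows that both slopes lie in $[-O(A/\theta),0]$. Their difference telescopes over the $R$ values of $d(w)$, so its mean is $O(A/(\theta R))$.

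By Markov's inequality, a polynomial $R$ makes all these differences at most $\alpha$ with probability $1-\delta/2$. Lemma 3.1 therefore gives every $P^*(w)$ within $O(\alpha)$. For a suitable inverse polynomial $\alpha$, Lemma 3.2 gives a model $Q$ with $Q(w)\ge P^*(w)-\xi^{2n}P^\circ(w)$ for all $w$.

Output $Q^\xi$. By (2.2), $\ell_d(Q^\xi)\ge\mathrm{opt}(d)-O(\xi)\ge\ell_d(P^\xi)-O(\xi)$ for every model $P$. Replacing $d$ by $D$ and using (2.2) again gives $\ell_D(Q^\xi)\ge\mathrm{opt}(D)-O(\xi)$. □

## 4. Computational complexity of training non-rigid constraints

**Theorem 4.1.** *If $C$ is not rigid at length $n$, then $\{C^N:N\ge1\}$ is not polynomially trainable at length $n$, unless RP = NP.*

**Corollary 4.1 (Dichotomy).** *Assume RP ≠ NP. For every PA or HMM constraint $C$ and every $n$, the class $\{C^N:N\ge1\}$ is polynomially trainable at length $n$ if and only if $C$ is rigid at length $n$.*

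**Outline of the proof of Theorem 4.1.** We build a source that is invariant under permutations of $N$ indices, but has a maximizer whose log-likelihood kernel $\bar F$ is far from zero. Perturbing the source by a test $W$ adds a multiple of $\langle W,\bar F\rangle$ to the objective. This term is at most $\|\bar F\|_*$. To come close to that bound, $W$ must nearly map a unit vector to the top left singular vector of $\bar F$, which turns out to be a bounded function. For the tests we construct, deciding whether this can be arranged is NP-hard.

**Proof of Theorem 4.1.** Replacing $C$ by some $C^a$, we may assume that a distribution $D$ on strings of $C$ has a $k$-lift $D'$ with $\mathrm{opt}(D')+n\ln k>\mathrm{opt}(D)$.

We first put the lift in a symmetric form. Choose a multiple $k'$ of $k$ such that, for each $x$ in the support of $D$, the indices are distributed as a uniform entry of a list of $k'$ tuples. Each value occurs equally often in each coordinate of the list. So there are permutations $\pi^x_1,\dots,\pi^x_n$ of $[k']$ whose values at $b$ agree modulo $k$ with the $b$-th tuple.

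Let $\Gamma$ be the symmetric group on $[k']$. Consider the lift that gives position $t$ the index $\pi^x_tg$, for a uniform $g\in\Gamma$. The map $g\mapsto g(1)\bmod k$ has equal fibers and takes this lift to $D'$. Dividing vectors evenly over the fibers shows that this lift also violates rigidity.

Now give every letter of $C$ copies indexed by $\Gamma\times[N]$. For $0\le j\le n$, define a source $D_j$ as follows.

- Draw $x$ from $D$ and a uniform pair $y'=(g',v)\in\Gamma\times[N]$.
- Give each position $t>j$ the index $(\pi^x_tg',v)$.
- Give the positions $t\le j$ independent uniform indices.

Put

$$D^*=(1-\eta)D_0+\frac\eta n\sum_{j=1}^nD_j.$$

Take a slightly shifted maximizer for $D_0$ with $N=1$, and divide its vectors evenly over $[N]$. This model shows that there are constants $\eta,\Delta>0$, with $\eta$ rational, such that for all $N$,

$$\mathrm{opt}(D^*)+n\ln(|\Gamma|N)\ge\mathrm{opt}(D)+\Delta.\tag{4.1}$$

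For $j\ge1$, write the index of position $j$ in $D_j$ as $(\pi^x_jg,u)$, and let $y=(g,u)$. Then $x$, $y$ and $y'$ are independent. For a model $P$, define

$$G_j(y,y')=E_{D_j}[\ln P(w)\mid y,y'],\qquad F_j(u,v)=G_j((1,u),(1,v)).$$

With probability $\rho=\eta/(n|\Gamma|^2)$, the source $D^*$ uses $D_j$ with $g=g'=1$. Given a test $W$, let $D_{j,W}$ be the source that reweights $(u,v)$ on this event by $1+W(u,v)/(2N)$. It lies between $D^*/2$ and $2D^*$. With $\theta=\rho/(2N)$,

$$\ell_{D_{j,W}}(P)=\ell_{D^*}(P)+\theta\langle W,\bar F_j\rangle.\tag{4.2}$$

The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *For each $N$ there is a set of models, called regular, that is closed under permutations of $[N]$ and contains all maximizers for all the sources $D_{j,W}$, including $D^*$. There are constants $K,\nu>0$ such that the following hold.*

1. *For regular $P$, every row of $\bar F_j$ has $L^4$ norm at most $K$, and $\sigma_i(\bar F_j)\le K/i^2$ for all $i$.*
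2. *For every $\xi>0$ there is $q$ with the following property. If $q$ divides $N$ and $P$ is regular, then $\|\bar F_j-A\circ\chi\|_*\le\xi$ for some balanced $\chi:[N]\to[q]$ and some centered kernel $A$ on $[q]$.*
3. *For large $N$, some maximizer for $D^*$ has $\|\bar F_j\|_*\ge\nu$ for some $j$.*

**Lemma 4.2.** *For every $B\ge1$ there is $c>0$ such that the following problem is NP-hard for every $q\ge2$. The input is an explicit rational linear map $U\mapsto W_U$ taking tests on $[q]$ to tests on $[N]$, where $q$ divides $N$. One must distinguish two cases.*

- *Yes: there is a balanced $\chi:[N]\to[q]$ with $W_U(h\circ\chi)=(Uh)\circ\chi$ for every $U$ and every mean-zero function $h$ on $[q]$.*
- *No: $\langle\phi,W_U\psi\rangle\le1-c$ for every $U$ and all unit vectors $\phi,\psi$ with $\|\phi\|_\infty\le B$.*

It is essential that $c$ does not depend on $q$. Define

$$\Phi=\sup\{\ell_{D^*}(P)+\theta\|\bar F_j\|_*:\ P\text{ regular},\ 1\le j\le n\}.$$

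By (4.2), $\mathrm{opt}(D_{j,W})\le\Phi$ for every test $W$. By part 3 of Lemma 4.1, $\Phi\ge\mathrm{opt}(D^*)+\theta\nu$.

We choose constants in the following order. By part 1, there is $c_1\in(0,K]$ such that $\|\bar F_j\|_*\ge\nu/2$ implies $\sigma_1\ge c_1$. Apply Lemma 4.2 with $B=K/c_1$ to get $c$. Put $c_2=\min(1,\nu/2,c_1c)$ and $\xi=c_2/9$, and take $q$ from part 2.

Finally, choose a finite set $\mathcal U$ of rational tests on $[q]$ such that each centered $A$ with $\|A\|_*\le2K+1$ has $\langle U,A\rangle\ge\|A\|_*-\xi$ for some $U\in\mathcal U$. This is possible by compactness and the duality between the trace and operator norms. For an instance of Lemma 4.2, let

$$V=\max\{\mathrm{opt}(D_{j,W_U}):1\le j\le n,\ U\in\mathcal U\}.$$

Suppose that the answer is yes. Take any regular $P$ and any $j$. Permute the indices so that the map supplied by part 2 becomes the map $\chi$ of the instance. This changes neither $\ell_{D^*}(P)$ nor $\|\bar F_j\|_*$. For a suitable $U$,

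$$\langle W_U,\bar F_j\rangle\ge\langle U,A\rangle-\xi\ge\|\bar F_j\|_*-3\xi.$$

Hence $V\ge\Phi-\theta c_2/3$.

Suppose that the answer is no, and let $P$ be a maximizer for $D_{j,W_U}$. If $\|\bar F_j\|_*<\nu/2$, then (4.2) is at most $\Phi-\theta\nu/2$. Otherwise take a singular value decomposition $\bar F_j=\sum_i\sigma_i\phi_i\otimes\psi_i$. The row bound gives $\|\phi_1\|_\infty=\|\bar F_j\psi_1\|_\infty/\sigma_1\le B$. Therefore

$$\langle W_U,\bar F_j\rangle=\sum_i\sigma_i\langle\phi_i,W_U\psi_i\rangle\le\|\bar F_j\|_*-c_1c.$$

In both cases the value is at most $\Phi-\theta c_2$, so $V\le\Phi-\theta c_2$.

We need not know $\Phi$. Fix any balanced $\chi_0$, and let $V_0$ be the value for the yes instance $W_U=U\circ\chi_0$. Then $V_0-V\le\theta c_2/3$ in the yes case, and $V_0-V\ge2\theta c_2/3$ in the no case.

All the sources have explicit support of polynomial size, so we can sample them and evaluate any model on them. A constant number of calls to a training algorithm with $\epsilon=\theta c_2/20=\Omega(1/N)$ therefore distinguishes the two cases. This gives NP ⊆ BPP, and hence RP = NP (Ko, 1982). □

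## 5. Lower bounds on the sample complexity

Both bounds hold for $\delta=1/2$ and for algorithms with unlimited running time.

**Theorem 5.1.** *If $C$ is not rigid at length $n$, then there are an integer $a$ and $c>0$ such that, for all large $N$ and all $\epsilon\le c$, training $C^{aN}$ at length $n$ requires $cN/\epsilon^2$ examples.*

**Theorem 5.2.** *Fix a transition graph on $s\ge2$ states in which every state has a loop and is reachable from a legal initial state. Consider the PA or HMM constraint on this graph with $N$ letters, all legal everywhere. There is $c>0$ such that training requires $cNn^2/\epsilon^2$ examples whenever $n,N\ge1/c$, $\epsilon\le cn$, and $s$ divides $N$.*

Here $|C|=\Theta(N)$, so Theorem 5.2 matches Theorem 3.1 and Corollary 6.1 of Abe and Warmuth (1992) up to logarithmic factors. Both theorems follow from one lemma.

**Lemma 5.1.** *Let $D^*$ be a source for $C^N$ that is invariant under permutations of $[N]$. Suppose that with probability $\rho$ it draws a uniform pair $(u,v)$ and then a string from $D_{u,v}$, where each permutation $\sigma$ takes $D_{u,v}$ to $D_{\sigma u,\sigma v}$. Put*

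$$F_P(u,v)=\frac1nE_{D_{u,v}}\ln(N^nP(w)).$$

*Suppose that some maximizer for $D^*$ has $E|F_P-EF_P|\ge c$. Then training requires $c'Nn^2/\epsilon^2$ examples for $N\ge1/c'$ and $\epsilon\le c'n$, where $c'>0$ depends only on $C$, $\rho$ and $c$.*

**Proof of Lemma 5.1.** For that maximizer, take the sign of $F_P-EF_P$, subtract its mean, and halve the result. This gives a kernel $W$ with $|W|\le1$, $EW=0$ and $\langle W,F_P\rangle\ge c/2$.

Let $W_\sigma(u,v)=W(\sigma u,\sigma v)$. Let $D_\sigma$ reweight $(u,v)$ by $1+\gamma W_\sigma$, where $\gamma=4\epsilon/(c\rho n)\le1/2$. Permuting the maximizer gives $\mathrm{opt}(D_\sigma)\ge\mathrm{opt}(D^*)+2\epsilon$.

Fix any model $Q$ and write $\ell_{D^*}(Q)=\mathrm{opt}(D^*)-n\beta$. If $Q$ is $\epsilon$-optimal for $D_\sigma$, then $\beta$ is finite and

$$\langle W_\sigma,F_Q\rangle\ge c/4+\beta/(\gamma\rho).\tag{5.1}$$

We show that $F_Q$ can be truncated. Put $X=n^{-1}\ln(N^nQ(w))$, and let $\xi\le1/2$ and $T\ge2\ln(1/(\xi\kappa))$. Since $\ell_{D^*}(Q^\xi)\le\mathrm{opt}(D^*)$, inequality (2.2) gives

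$$E_{D^*}(-T-X)_+\le\beta+4\xi.$$

For the upper tail, let $|f|$ denote the sum of the entries of $f$. By (2.1), $X\le n^{-1}\sum_t\ln(N|f(w_t)|)$, and invariance gives $E\,N|f(w_t)|\le s$. Hence $E_{D^*}(X-T)_+\le se^{-T}$.

Choose $\xi$ and $T$ so that $4\xi+se^{-T}\le c\rho/8$. Let $F'$ be $F_Q$ truncated to $[-T,T]$. By Jensen's inequality, $E|F_Q-F'|\le c/8+\beta/\rho$. So (5.1) implies $\langle W_\sigma,F'\rangle\ge c/8$.

For uniform $\sigma$, this inner product has mean $O(T/N)$, and a transposition changes it by at most $8T/N$. By the bounded differences inequality for permutations (Maurey, 1979), a fixed $Q$ is $\epsilon$-optimal for $D_\sigma$ with probability $e^{-\Omega(N)}$.

An algorithm that succeeds with probability $1/2$ must therefore, by Fano's inequality, produce an output whose mutual information with $\sigma$ is $\Omega(N)$. The divergence of $D_\sigma$ from $D^*$ is at most $\gamma^2$, so $m$ examples carry information at most $m\gamma^2$. Thus $m=\Omega(N/\gamma^2)$. □

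**Proof of Theorem 5.1.** Use the source $D^*$ of Section 4 and the maximizer from part 3 of Lemma 4.1. It has $\|\bar F_j\|_2\ge c_1$ and $\|\bar F_j\|_4\le K$. Hölder's inequality gives $\|\bar F_j\|_1\ge c_1^3/K^2$. Also $\|\bar F_j\|_1\le4E|F_j-EF_j|$. Apply Lemma 5.1, regarding the $\Gamma$-index as part of the letter. □

**Proof of Theorem 5.2.** Let $D^*$ draw uniform letters $u,v$. It emits $uvuv\cdots$ with probability $\eta$ and $u^n$ otherwise. Assume $n\ge1/\eta$. Below, $o(1)$ refers to $\eta\to0$, uniformly in $n$ and $N$. Let $F$ be as in Lemma 5.1.

Put $A_u(i,j)=NM(i,j,u)$ for a PA and $A_u(i,j)=NL(i,u)M(i,j)$ for an HMM. Let $|A|$ be the sum of the entries of $A$, and let $T_u=|A_u|$. Each row of $E_uA_u$ sums to one, so $E_uT_u=s$. With $R(u,v)=|A_uA_v|/(T_uT_v)\le1$, submultiplicativity gives

$$F(u,v)\le\frac{\lceil n/2\rceil\ln T_u+\lfloor n/2\rfloor\ln T_v}n+\frac13\ln R(u,v).\tag{5.2}$$

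In particular, $EF\le\ln s$.

Consider the model in which the states emit uniformly from $s$ equal, disjoint parts of the alphabet and never move. Shift it by $\eta$. A path can now reach the state that owns $u$ within $s$ steps and stay there. So $F(u,u)\ge\ln s-o(1)$, while $F(u,v)\ge2\ln(\eta\kappa)$ always. It follows that a maximizer for $D^*$ has $E_uF(u,u)\ge\ln s-o(1)$.

For this maximizer, (5.2) and the strict concavity of the logarithm show that all but an $o(1)$ fraction of letters have $T_u=s+o(1)$ and $R(u,u)=1-o(1)$. Now $R(u,u)$ is the inner product of the row sums and the column sums of $A_u/T_u$. So each such $A_u$ has one diagonal entry $s+o(1)$, at a state $i(u)$, and its other entries are $o(1)$. By the row sums of $E_uA_u$, each state is $i(u)$ for a fraction $1/s+o(1)$ of the letters.

If $i(u)\ne i(v)$, then $R(u,v)=o(1)$ and $F(u,v)\le-1$. If $i(u)=i(v)$, shift the maximizer by $\xi=\eta^2$. The path that goes to $i(u)$ and stays there shows that the shifted kernel has $F^\xi(u,v)\ge\ln s-o(1)$.

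By (2.2), $F^\xi-F+4\xi\ge0$ everywhere. By optimality, its mean over uniform pairs is at most $4\xi/\eta=o(1)$. Hence $F\ge0$ on a fraction $1/s-o(1)$ of the pairs, and $F\le-1$ on a fraction $1-1/s-o(1)$. For a small constant $\eta$ this gives $E|F-EF|\ge1/(2s)$, and Lemma 5.1 applies. □

## 6. Application to classes of PAs and HMMs

**Definition 6.1 (Forks).** *A PA constraint with one initial state has a fork if there are a reachable state $p$ and letters $x,y$, possibly equal, such that legal $x$-transitions lead from $p$ to two distinct states, each having a legal outgoing $y$-transition. An HMM constraint with all emissions legal has a fork if two walks from initial states differ at two consecutive times.*

**Theorem 6.1.** *Let $\mathcal C$ be closed under copying. Suppose that it consists of PA constraints with one initial state, or of HMM constraints with all emissions legal.*

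1. *If no member has a fork, then $\mathcal C$ is polynomially trainable from $O((n|C|/\epsilon)\ln(4|C|/\delta))$ examples.*
2. *A member with a fork is not rigid at some length. Hence, if there is such a member, the lower bound of Theorem 5.1 applies, and $\mathcal C$ is not polynomially trainable unless RP = NP.*

A left-to-right chain has the walks $1,1,1$ and $1,2,2$, which form a fork. This settles the question about speech models for variable alphabets.

**Corollary 6.1.** *For every fixed $s\ge2$, neither left-to-right nor fully connected $s$-state HMMs are polynomially trainable, unless RP = NP.*

**Proof of Theorem 6.1, part 1.** We first reduce both cases to estimation from observed counts.

For a PA without a fork, induction shows that a legal string determines the states $i_0,\dots,i_{n-1}$. Factor $M(i,j,z)$ as the probability of $z$ given $i$ times the probability of $j$ given $i$ and $z$. After summing over the last state,

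$$P(w)=\prod_e\theta_e^{X_e(w)}.\tag{6.1}$$

There are at most $2|C|$ parameters $\theta_e$, grouped into unrestricted probability vectors. The counts $X_e(w)\in[0,n]$ can be read from $w$.

For an HMM, let $S_t$ be the set of states reachable at time $t$. The transitions from $S_t$ to $S_{t+1}$ form a bipartite graph without isolated vertices. If both sets had at least two elements, this graph would have two disjoint edges, giving a fork. So one of any two consecutive sets is a singleton, and every model is the product of its marginals.

We find a simple path $i_1,\dots,i_d$ from an initial state, with a successor $i_{d+1}=i_b$ on the path, such that $S_b=S_{d+1}=\{i_b\}$. Extend any simple path as far as possible, and choose a successor $i_b$ of its last state. Two distinct states of the same $S_t$ have the same unique successor. If both are on the path, they must therefore be $i_{b-1}$ and $i_d$.

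If $|S_{d+1}|\ge2$, then $S_d=\{i_d\}$, so $S_{d+1}$ consists of the successors of $i_d$, all on the path. The observation above says that $i_d$ has a unique successor, a contradiction.

Suppose next that $S_b$ contains $v\ne i_b$. Then $b=1$ or $S_{b-1}=\{i_{b-1}\}$. If $v$ were on the path, then $b>1$ and $i_{b-1}$ would have a unique successor, again a contradiction. So $i_1,\dots,i_{b-1},v,i_{b+1},\dots,i_{d+1}$ is a longer simple path, and we repeat the argument with it.

When this process stops, the marginals of every model are periodic from time $b$ with period $d+1-b$. So the HMM that follows the path deterministically can reproduce every model by its choice of emissions. This gives (6.1) again.

Now let $\mu_e=EX_e$, and let $\hat\mu_e$ be its empirical value on $m$ examples. Put $\beta=(n/m)\ln(4|C|/\delta)$ and $\nu_e=\hat\mu_e+3\beta$. Output the $\nu_e$, normalized within each group.

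By Bernstein's inequality, with probability $1-\delta$ all $e$ satisfy $|\hat\mu_e-\mu_e|\le\sqrt{2\mu_e\beta}+\beta$. Then $\nu_e\ge\mu_e/2+\beta$ and $(\nu_e-\mu_e)^2\le32\beta\nu_e$. The optimum normalizes the $\mu_e$, so the excess divergence is at most

$$\sum_e\Big(\mu_e\ln\frac{\mu_e}{\nu_e}+\nu_e-\mu_e\Big)\le\sum_e\frac{(\mu_e-\nu_e)^2}{\nu_e}\le64|C|\beta.\qquad\square$$

**Proof of Theorem 6.1, part 2, for PAs.** Let $P$ be a maximizer for a source $D$. Let $\lambda_i$ be the expected number of departures from state $i$ under $P$ given the string, averaged over $D$. Let $M'$ be any nonnegative weights on legal transitions, with total $m_i$ out of state $i$. Write $M'(w)$ for the resulting sum over paths. We claim that rigidity fails if

$$E_D\ln\frac{M'(w)}{P(w)}-\sum_i\lambda_i(m_i-1)>0.\tag{6.2}$$

Take the $k$-lift in which all indices of a string are equal. Give index 1 the weights $M'/k$. Give each other index the weights of $P$, multiplied at state $i$ by $(1-m_i/k)/(k-1)$. For large $k$ this is a model. Its log-likelihood plus $n\ln k$ exceeds $\mathrm{opt}(D)$ by $1/k$ times the left side of (6.2), up to $O(1/k^2)$. This proves the claim.

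Choose a fork with $p$ as close as possible to the initial state. Let $i_0,\dots,i_d=p$ be a shortest path, with state set $V$ and labels $x_1,\dots,x_d$. By passing to copies, assume that $x_1,\dots,x_d,x,y$ are distinct. Let $J$ be the set of $x$-successors of $p$ that have a $y$-transition, so that $|J|\ge2$. Put $w=x_1\cdots x_dxy$. Weights of $M'$ not mentioned below are zero.

*Case 1: there are distinct $j,j'\in J\setminus V$.* Let $D$ be concentrated on $w$, and let $P$ generate $w$ through $j$ with probability one. Let $M'$ have weight one along the path through $j'$. Since $\lambda_j=1$ and $\lambda_{j'}=0$, the left side of (6.2) is $1$.

*Case 2: there are $j\in J\setminus V$ and $j'=i_b\in J$.* Let $z=x_{b+1}$ if $b<d$, and $z=x$ if $b=d$. Let $D$ be uniform on $w$ and $x_1\cdots x_dxz$. Let $P$ follow the path to $p$, move on $x$ to $j$ or $j'$ with equal probability, and emit $y$ from $j$. This model generates $D$ exactly, with $\lambda_j=1/2$ and $\lambda_{j'}=3/2$.

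Let $M'$ have weight one on the path and on the $x$-transition to $j'$, and weight $1/3$ on a $y$-transition from $j'$. The sum in (6.2) vanishes, and the first term is $\frac12\ln\frac43>0$.

*Case 3: $J\subseteq V$.* Let $D$ be concentrated on $w$. By the choice of $p$, every path for $w$ begins with $i_0,\dots,i_d$. In any model, let $b_j$ be the probability that state $j$ emits $y$.

Consider the paths that move from $p$ to $j$ on $x$. If $j\ne p$, they have already left $j$ once on another letter, so their remaining factors total at most $b_j(1-b_j)\le1/4$. If $j=p$, these factors total at most $b_p$. Hence the probability of $w$ is at most $(1-b_p)\max(1/4,b_p)\le1/4$.

Take distinct $j,j'\in J$. The model $P$ that uses the path through $j$, with probability $1/2$ on both departures from $j$, attains $1/4$. Let $M'$ use the path through $j'$, with weight $1/2$ on the departure from $j$ and weight one elsewhere. The sum in (6.2) is $2(-\frac12)+1=0$, and the first term is $\ln2$. □

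**Proof of Theorem 6.1, part 2, for HMMs.** Let $D$ be concentrated on $z^n$ for one letter $z$, so that $\mathrm{opt}(D)=0$. A 2-lift is a sequence of unbiased signs $Y_t$.

Take a legal Markov chain $X_t$ and a function $h$ on the states, and put $h_t=h(X_t)$. Let state $i$ emit the sign $\pm1$ with probability $(1\pm\alpha h(i))/2$. Expanding $E_Y\ln E_X\prod_t(1+\alpha h_tY_t)$ shows that the log-likelihood plus $n\ln2$ equals

$$\frac{\alpha^2}2\Big[\sum_{t\ne t'}E[Y_tY_{t'}]\,\mathrm{Cov}(h_t,h_{t'})-\sum_t(Eh_t)^2\Big]+O(\alpha^3).\tag{6.3}$$

It suffices to make the bracket positive. Signs are independent unless we say otherwise.

Take the earliest fork, with steps $j\to k$ and $j'\to k'$, where $j\ne j'$ and $k\ne k'$. Either it starts at time 1, or $j$ and $j'$ are successors of the only state $p$ reachable at the preceding time.

Suppose first that it starts at time 1 or that $p$ is on no cycle. In the latter case a simple path to $p$ avoids $j,j',k,k'$. Let the chain follow this path, if there is one, and then take the two branches with equal probability. End the string there.

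Choose $h=\pm1$ on the states $j,j',k,k'$ with $h(j)=-h(j')$ and $h(k)=-h(k')$. This is possible because a graph with two edges is bipartite. Put $h=0$ elsewhere. Every $Eh_t$ is zero, and $\mathrm{Cov}(h_{n-1},h_n)=h(j)h(k)$. Taking $Y_n=h(j)h(k)Y_{n-1}$ makes the bracket positive.

Now suppose that $p$ is on a cycle. We may assume that $p,j,k$ are consecutive on a simple cycle $Z$. To see this, let a shortest cycle through $p$ begin $p,a,b$. If one branch differs from $(a,b)$ in both places, pair it with $(a,b)$. Otherwise, after renaming, $j=a$ and $k'=b$. Replacing $a$ by $j'$ then gives another shortest cycle; if the cycle was a loop, use $p,j',p$ instead. In either case, exchange the names of the branches.

Let the chain start uniformly on the initial states and move uniformly to a legal successor when off $Z$. On $Z$ it follows $Z$, except that at $p$ it takes a *detour* to $j'$ with probability $\theta$. Fix a walk that enters $Z$ and then follows it, and let $z_t$ be its periodic part, extended to all $t$. Call the chain *lost* at time $t$ if it can never again meet $(z_t)$ without a detour. In particular, it is lost whenever it is on $Z$ out of phase.

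*Case 1: the chain can become lost.* Any detour taken before becoming lost starts from $p=z_t$. So the chain can become lost either without a detour, or through one detour at any late enough time with $z_t=p$.

Take $\theta=1/n$ and let $T$ count the times with $X_t=z_t=p$. With probability $\Omega(1)$, the chain joins $(z_t)$ early and takes no detour, so $T\ge n/|Z|-O(1)$. With probability $\Omega(1)$, it is lost by time $n/2$ and takes no later detour, so $T\le n/(2|Z|)+1$. Hence $\mathrm{Var}\,T=\Omega(n^2)$.

Let $h$ be the indicator of $p$, and use one common sign at all times with $z_t=p$. The bracket in (6.3) is at least $\mathrm{Var}\,T-2n$, which is positive for large $n$.

*Case 2: the chain cannot become lost.* Then it is in phase whenever it is on $Z$, so $j'$ and $k'$ lie off $Z$. The length of a stay off $Z$ has an exponential tail, uniformly in $\theta$. Let $h$ be the indicator of the complement of $Z$. Then $Eh_t=O(\theta+e^{-ct})$ for some $c>0$.

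When $z_t=p$, we have $E[h_{t+1}h_{t+2}]\ge(1-Eh_t)\theta/s$. Put $Y_{t+1}=Y_{t+2}$ for every second such $t$. The bracket is $\Omega(n\theta)-O(n\theta^2+1)$, which is positive for small $\theta$ and large $n$. □

Outside these two families, a rigid constraint can have states that remain hidden at consecutive times.

**Example 6.1.** Take the HMM with transitions $1\to2\to3\to4\to4$ and initial states 1 and 2. The four states may emit letters from $X$, $X\cup Y$, $Y$ and $Z$ respectively, where these sets are disjoint. For $n\ge3$ the third letter reveals the path, but for $n=2$ the path is hidden.

Put $a_z=L(2,z)$, $b_x=\pi(1)L(1,x)$ and $b_y=\pi(2)L(3,y)$. Then

$$P(xx')=b_xa_{x'},\qquad P(xy)=b_xa_y+a_xb_y,\qquad P(yy')=a_yb_{y'}.$$

By rescaling, the conditions $\sum a_z=\sum b_z=1$ can be relaxed to $\sum m_z=2$, where $m_z=a_z+b_z$, without changing the optimum. Put $\theta_x=a_x/m_x$ and $\theta_y=b_y/m_y$. The log-likelihood is a concave function of $m$ plus terms in $\theta$. The only term coupling two letters is $\ln(\theta_x\theta_y+(1-\theta_x)(1-\theta_y))$, which has a positive mixed derivative.

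In a lift, averaging $m$ over copies cannot lower the value. Neither can recoupling the copies in increasing order of $\theta$. After this, the copies of some one rank do at least as well as the average. So the constraint is rigid at length 2, and Theorem 3.1 trains it, although its log-likelihood is not concave.

## 7. Concluding remarks

Over a variable alphabet, training at a fixed length is tractable exactly when the basic linear relaxation is exact, assuming RP ≠ NP. For the standard families of PAs and HMMs, this leaves only structures that can be trained by counting. Several questions remain.

First, the exponent in Theorem 3.1 depends on $n$. If a constraint outside the families of Section 6 is rigid at every length, can it be trained in time polynomial in $n$ as well?

Second, is rigidity decidable in general? Example 6.1 shows that a criterion must look beyond the existence of competing paths.

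Third, does every non-rigid constraint remain hard for some constant $\epsilon$?

Finally, our reductions need large alphabets and samples of many strings. They do not settle the training of left-to-right chains over a fixed alphabet, or the single string problem for two-state HMMs posed by Abe and Warmuth.

## A. Proofs of technical lemmas

**Proof of Lemma 4.1.** Fix $j$ and a string $x$ in the support of $D$. Let $\omega$ denote the random choices of $D_j$ given $x$, apart from the index at position $j$. Write $P(z,\omega)$ for the probability of the resulting string with the copy $z$ of $x_j$ in that position.

Call $P$ *regular* if it is positive on the support of $D^*$ and, for all $j$, $x$ and copies $z,z'$ of $x_j$,

$$E_\omega\frac{P(z',\omega)}{P(z,\omega)}\le K_0,\qquad K_0=\frac{4n^2}{\eta\min_xD(x)}.\tag{A.1}$$

The minimum is over the support of $D$. This condition is invariant under permutations of $[N]$.

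Let $P$ be a maximizer for one of the perturbed sources, and let $z\ne z'$. Move the fraction $\alpha$ of $f(z')$ to $f(z)$. The result is a model. By (2.1), it gives $w$ probability at least

$$(1-\alpha)^{\#(z',w)}\big(P(w)+\alpha\,\mathbf 1[w_j=z]\,P(w')\big),$$

where $w'$ is $w$ with $z'$ in position $j$, and $\#(z',w)$ counts occurrences. Optimality as $\alpha\to0$ gives

$$E\big[\mathbf 1[w_j=z]\,P(w')/P(w)\big]\le E\,\#(z',w)\le\frac{2n}{|\Gamma|N}.$$

The source is at least $(\eta/2n)D_j$, so (A.1) follows.

*Part 1.* By (2.1), $P(z,\omega)=f(z)\cdot\beta(\omega)$ for a nonnegative vector $\beta(\omega)$. Drop the coordinates on which all copies of $x_j$ vanish. Rescale the others so that each has maximum one over the copies, and rescale $\beta$ inversely. Put

$$\zeta(z,\omega)=\frac{f(z)\cdot\beta(\omega)}{\sum_i\beta_i(\omega)}\in(0,1].$$

The denominator is at most $\sum_iP(z_i,\omega)$, where $z_i$ maximizes coordinate $i$. So (A.1) gives $E_\omega[1/\zeta]\le rK_0$ for every $z$. In particular, $\ln\zeta(z,\cdot)$ has bounded $L^4$ norm.

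We claim that, for $\alpha<1/2$, all the functions $\ln\zeta(z,\cdot)$ lie within $L^2$ distance $O(\alpha)$ of one subspace of dimension $O(\ln^{2r}(1/\alpha))$.

First raise every coordinate of $f=f(z)$ to at least $\alpha^2$. This changes $\ln\zeta$ by at most $\ln(1+\alpha^2/\zeta)\le\alpha/\sqrt\zeta$, which has $L^2$ norm $O(\alpha)$. Next round the coordinates up to powers of two, obtaining $\hat f$. There are $O(\ln^r(1/\alpha))$ possibilities for $\hat f$.

The ratio $\tau=(f\cdot\beta)/(\hat f\cdot\beta)$ lies in $[1/2,1]$. So $O(\ln(1/\alpha))$ terms of the series $\ln\tau=-\sum_{i\ge1}(1-\tau)^i/i$ give uniform error $\alpha$. The resulting approximation of $\ln\zeta$ is a polynomial of that degree in the coordinates of $f$. Its $O(\ln^r(1/\alpha))$ coefficients are functions of $\omega$ that depend only on $\hat f$. This proves the claim.

Now take conditional expectations given $y'$ and average over the finitely many $x$. Up to an additive function of $y'$, the kernel $G_j$ has rows with bounded $L^4$ norm. It is also within $L^2$ distance $O(\alpha)$ of a kernel of rank $O(\ln^{2r}(1/\alpha))$. Both properties survive restriction to $g=g'=1$ and centering. Thus the rows of $\bar F_j$ are bounded in $L^4$, and its singular values decay faster than any fixed power of $i$.

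*Part 2.* Fix $\alpha>0$. At most $\sqrt{K/\alpha}$ singular values exceed $\alpha$. By the row bound, the corresponding left vectors have supremum norm at most $K/\alpha$, and the right vectors have $L^4$ norm at most $K/\alpha$.

Truncating and rounding approximates all these vectors within $\alpha$ in $L^2$ by bounded functions that are constant on the classes of one partition. The bound and the number of classes depend only on $K$ and $\alpha$. List $[N]$ class by class and cut the list into $q$ equal intervals, defining $\chi$. For large $q$, the intervals that meet two classes add at most $\alpha$ to each error.

Let $\Pi$ be conditional expectation given $\chi$, and write $\Pi\bar F_j\Pi=A\circ\chi$. The difference $\bar F_j-\Pi\bar F_j\Pi$ has operator norm $O(\alpha)$. By Weyl's inequality, its $(2i-1)$-st singular value is at most $2K/i^2$. Its trace norm is therefore $O(\sqrt\alpha)$, which is at most $\xi$ for small $\alpha$.

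*Part 3.* Let $P$ be a maximizer for $D^*$. In $D_n$ the indices are independent. Merging the copies of each letter and applying Jensen's inequality gives

$$\ell_{D_n}(P)+n\ln(|\Gamma|N)\le\mathrm{opt}(D).$$

With (4.1), this shows that $\ell_{D_{j-1}}(P)-\ell_{D_j}(P)\ge\Delta/n$ for some $j$. This difference equals $E_yG_j(y,y)-E_{y,y'}G_j(y,y')=E_y\bar G_j(y,y)$.

Choose independent uniform elements $h_u\in\Gamma$. The relabeling $(g,u)\mapsto(gh_u,u)$ preserves $D^*$. So there is a maximizer whose kernel is $F(u,v)=G_j((h_u,u),(h_v,v))$.

The trace of $\bar F$ is $E_uF(u,u)-E_{u,v}F(u,v)$, which is unchanged when $G_j$ is replaced by $\bar G_j$. After this replacement, the first term has expectation at least $\Delta/n$. The second has expectation $O(\max|\bar G_j|/N)$, since only the terms with $u=v$ distinguish it from the mean of $\bar G_j$, which is zero.

The row bound gives $\max|\bar G_j|=O(N^{1/4})$. So for large $N$, some choice of the $h_u$ gives trace at least $\nu=\Delta/(2n)$. The trace norm is at least the trace. □

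**Proof of Lemma 4.2.** We use Smooth Label Cover (Guruswami et al., 2016), as stated in Theorem 2.1 of the arXiv version of Briët, Regev and Saket (2017).

An instance is a regular graph on a set $X$, with a map $\pi_{e,x}:[R]\to[R']$ for each edge $e$ and endpoint $x$. A labeling $X\to[R]$ satisfies an edge if the labels of its endpoints have the same image. For all $\zeta,\gamma>0$ there are constants $R,R'$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances also have these properties:

- Each map is at most $d$-to-one, where $d$ depends only on $\zeta$.
- For each $x$, two distinct labels have the same image on at most a $\gamma$ fraction of the edges at $x$.
- Any $\alpha|X|$ vertices span at least an $\alpha^2/2$ fraction of the edges.

Let $\mathcal L$ be the space of arrays $b\in\mathbb R^{X\times[R]}$ whose sums over corresponding fibers agree at the two ends of every edge. Use the norm $\|b\|^2=E_x\sum_ib_{x,i}^2$. The indicator of a satisfying labeling lies in $\mathcal L$.

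We recall the decoding argument of the cited papers. It shows that, for any $\tau>0$, the parameters can be chosen so that no instances satisfy:

$$\text{if }b\in\mathcal L\text{ and }\|b\|\le1,\text{ then fewer than }\tau|X|\text{ vertices have }\max_i|b_{x,i}|>\tau.\tag{A.2}$$

Suppose that (A.2) fails. Then at least $\tau|X|/2$ vertices have such an entry and also have $\sum_ib_{x,i}^2\le2/\tau$. Each has at most $32d^2/\tau^3$ entries of magnitude at least $\tau/(4d)$. For small enough $\gamma$, a $\tau^2/16$ fraction of the edges join two such vertices and have both maps injective on these entries.

On such an edge, the fiber containing the large entry at one end has a sum of magnitude at least $3\tau/4$. So the corresponding fiber at the other end has an entry of magnitude at least $\tau/2$. Label each of these vertices at random from its at most $8/\tau^3$ entries of magnitude at least $\tau/2$. This satisfies a $\tau^8/1024$ fraction of the edges in expectation, a contradiction for small $\zeta$.

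We now build the tests. Identify $[N]$ with $X\times[q]^R$, and let $H$ be the space of mean-zero functions on $[q]$. The formula

$$J(b\otimes h)(x,\omega)=\sum_ib_{x,i}\,h(\omega_i)$$

defines an isometry from $\mathbb R^{X\times[R]}\otimes H$ into the mean-zero functions on $[N]$. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$, and put

$$W_U=J(\Pi_{\mathcal L}\otimes U)J^*.$$

This is a test, and the map $U\mapsto W_U$ is rational and computable in polynomial time. If $l$ is a satisfying labeling, then $\chi(x,\omega)=\omega_{l(x)}$ has the property required in the yes case.

For the no case, let $p$ be the probability that a standard Gaussian exceeds $2B+2$ in absolute value. Choose $c$ with $8B^2c<\min(p/2,1/25)$. Suppose that $\langle\phi,W_U\psi\rangle>1-c$ for unit vectors with $\|\phi\|_\infty\le B$. Then $\phi'=W_U\psi$ satisfies $\|\phi-\phi'\|^2<2c$.

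Write $\phi_x$ for $\phi(x,\cdot)$. At least a $1/(2B^2)$ fraction of the vertices have $\|\phi_x\|^2\ge1/2$. By Markov's inequality, at least a $1/(4B^2)$ fraction also have $\|\phi_x-\phi'_x\|^2\le8B^2c$.

For such a vertex, $\phi'_x=\sum_ih_{x,i}(\omega_i)$ is a sum of independent mean-zero variables with standard deviation at least $1/2$. By the Berry-Esseen theorem, there is $\tau_0=\tau_0(B)>0$ such that, if every summand were bounded by $\tau_0$, then $|\phi'_x|\ge B+1$ with probability at least $p/2$. That would give $\|\phi_x-\phi'_x\|^2\ge p/2$, which is false. Hence $|h_{x,i}(a)|>\tau_0$ for some $i$ and some $a\in[q]$.

One value of $a$ works for a $1/(4B^2q)$ fraction of the vertices. The array $b_{x,i}=h_{x,i}(a)/\sqrt q$ lies in $\mathcal L$ and has norm at most one. This contradicts (A.2) for $\tau<\min(\tau_0/\sqrt q,\ 1/(4B^2q))$. The constant $c$ depends only on $B$, as required. □
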